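# SimLevel: The Instance Complexity of SimRank Queries through Delayed Similarities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-k and thresholding SimRank queries ask for the nodes most similar to a query node. SimTab treats each node as a bandit arm and measures the hardness of a query by $H$, the sum of the inverse squared gaps. An algorithm, however, sees the graph and not only the rewards. We ask what a given query on a given graph really costs.

The cost is governed by an explicit quantity $\Phi$, defined through the similarity of walks that start late. We give an index-free algorithm, *SimLevel*, that answers thresholding queries with constant relative tolerance in $\tilde O(\Phi)$ time, and a corresponding lower bound for every individual graph. On every graph and at all but a small fraction of thresholds, SimLevel is within a polylogarithmic factor of every correct local algorithm, even one designed for that graph. This also holds for degree-sorted adjacency lists. Some exceptional thresholds are unavoidable, and top-k queries admit no instance-optimal algorithm. For arbitrarily small tolerance, we replace the term $H$ by $\tau^2H+\tau/\Delta^2$, where $\tau$ is the threshold and $\Delta$ the smallest gap.

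## 1. INTRODUCTION

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges, and let $I(v)$ and $O(v)$ be the in- and out-neighbor lists of $v$. For a constant decay factor $c\in(0,1)$, SimRank [2] is given by $s(u,u)=1$ and

$$s(u,v)=\frac{c}{|I(u)||I(v)|}\sum_{x\in I(u)}\sum_{y\in I(v)}s(x,y)\qquad(u\ne v),\tag{1}$$

where the value is $0$ if either list is empty. We study the two queries treated by Liu, Zou, Ge and Wei in SimTab [1]. The query node is $u$, all answers exclude $u$, and $s_k$ is the $k$-th largest value of $s(u,v)$ over $v\neq u$.

**Definition 1 (Top-k Query).** *Given $k$ and $\varepsilon\in(0,1)$, return a set $W$ of at most $k$ nodes such that $s(u,v)\le s(u,w)+\varepsilon$ for every omitted $v$ and every $w\in W$. If $|W|<k$, every omitted $v$ must have $s(u,v)\le\varepsilon$.*

**Definition 2 (Thresholding Query).** *Given $\tau$ and $\varepsilon$ with $0<\varepsilon\le\tau/2$ and $\tau+\varepsilon\le1$, return a set that contains every $v$ with $s(u,v)\ge\tau+\varepsilon$ and no $v$ with $s(u,v)\le\tau-\varepsilon$.*

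Definition 1 is slightly stricter than the one in [1]. Padding $W$ to size $k$ gives an answer in that sense.

**Motivations.** SimTab relates the cost of a query to its bandit hardness $H=\sum_v\Delta_v^{-2}$, where $\Delta_v$ is the gap of node $v$. This measures the difficulty of learning the answer from independent rewards. It need not measure the difficulty of learning it from the graph.

For example, let $u$ have two in-neighbors, both without in-neighbors of their own. Let each have about $n/2$ further out-neighbors of in-degree one. These nodes all have similarity $c/2$ to $u$. For $\tau=0.6c$ and $\varepsilon=0.05c$, we have $H=\Theta(n)$. A single sample-all-arms operation of [1] also costs $\Theta(n)$ in expectation, as does writing down a single-source answer. Yet five probes settle the query: once the two in-neighbors and their degrees are known, no node anywhere can have similarity above $c/2$.

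Thus an algorithm need not examine every arm. It must examine the places where a good arm *could be attached*. We show that, for thresholding, this essentially determines the cost.

**Contributions.** We define a hardness measure $\Phi(\sigma)$ for each similarity level $\sigma$ and prove the following.

- All nodes of similarity at least $\sigma$ can be found in $\tilde O(\Phi((1-\gamma)\sigma))$ time, for any constant $\gamma>0$ (Theorem 1). On every graph, every correct algorithm needs $\tilde\Omega(\Phi((1+\gamma)\sigma))$ probes (Theorem 4).
- With constant relative tolerance, SimLevel is therefore instance-optimal up to polylogarithmic factors at most thresholds. At *every* threshold it competes with all algorithms of half its tolerance (Theorem 5).
- At one specific threshold, every algorithm loses a factor $\Omega(\sqrt n)$ on some graph. For top-1 queries, every algorithm loses $\Omega(n)$ (Theorem 6). The two queries, which [1] solves in one framework, thus behave differently.
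- For arbitrary tolerance, we improve the gap-dependent terms for both queries (Theorems 2 and 3).

**Table 1: Time bounds for thresholding.** Here $\theta$ is the cost of a sample-all-arms operation, $\pi$ is reverse PageRank, and $\Delta=\min_v\Delta_v$.

| Method | Time |
|---|---|
| ProbeSim [5] | $\tilde O(n/\varepsilon^2)$ |
| PRSim [6], averaged over $u$ | $\tilde O(n\sum_w\pi(w)^2/\varepsilon^2)$ |
| ExactSim [7] | $\tilde O(m+1/\varepsilon^2)$ |
| SimTab [1] | $\tilde O(\min\{\theta/\varepsilon^2,H\})$ |
| SimLevel, any $\varepsilon$ | $\tilde O(\Phi(3\tau/4)+\tau/\Delta^2+\min\{m,\tau^2H\})$ |
| SimLevel, $\varepsilon=\Theta(\tau)$ | $\tilde O(\mathrm{OPT})$ on every graph, for most $\tau$ |

The results are theoretical. We report no experiments and have not optimized constants or logarithmic factors. All proofs are in Section 9.

## 2. PRELIMINARIES

The notation $\tilde O$ and $\tilde\Omega$ hides factors polylogarithmic in the size bound $N$ below and in the reciprocals of the parameters. Throughout, $\delta$ is a failure probability and $\gamma\in(0,1/4]$.

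### 2.1 The Access Model

An edge $x\to y$ occupies one *slot* of $O(x)$ and one slot of $I(y)$. Parallel edges are allowed and count with multiplicity. A *source* is a node with no in-neighbors.

A *probe* returns the length of a list or the node in a given slot. An algorithm starts with $u$ and a bound $N\ge n+m$, and it may probe or output only nodes it has seen. Theorem 4 also treats algorithms that know $V$. Arithmetic and geometric sampling take unit time. We consider two list orders.

- *Plain lists* are in arbitrary order. Put $\lambda(y)=1$.
- *Sorted lists*, as used by PRSim [6], have each $O(x)$ ordered by non-decreasing in-degree, with ties broken arbitrarily. Put $\lambda(y)=|I(y)|$.

An algorithm is *correct* if it returns a valid answer with probability at least $2/3$ on every graph of size at most $N$. For a fixed graph and query, $\mathrm{OPT}$ is one plus the infimum, over correct algorithms, of the expected number of probes on that instance. Our lower bounds enlarge the graph, so for them we assume that $N$ exceeds a suitable constant times $n+m+\log\frac1{\gamma\varepsilon}$.

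### 2.2 SimRank with Delayed Random Walks

A walk moves to a uniformly random in-neighbor at each step and dies if there is none. Let $P$ be its transition matrix and put $p_t(x)=c^tP^t(u,x)$. The *delayed similarity* of $x$ at time $t$ is

$$f_t(x)=\sum_y p_t(y)\,s(y,x).$$

Thus $f_0(x)=s(u,x)$ and $f_t(x)\le c^t$.

Start one walk at $u$ at time $0$ and an independent walk at $x$ at time $t$. If $T\ge t$ is their first meeting time, then $f_t(x)=\mathbb E[c^T]$ by [2], with $c^\infty=0$. In other words, *$f_t(x)$ is the similarity to $u$ that a new node would have if it hung from $x$ by a path of length $t$.*

Let $d(x)=1-c\sum_{y,y'}P(x,y)P(x,y')s(y,y')\in[1-c,1]$ be the diagonal correction of [3]. A coin with mean $d(x)$ can be flipped in expected constant time [4]. Run two walks from $x$, stop both with probability $1-c$ before each step, and report whether they fail to meet again.

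**LEMMA 1.** *For all $t\geq 0$ and $x\in V$, $\;f_t(x)=p_t(x)d(x)+\sum_yP(x,y)f_{t+1}(y)$.*

### 2.3 The Hardness of a Query

For an edge $e=(x\to y)$ and $t\ge1$, let $\phi_t(e)=c\,p_{t-1}(y)/|I(y)|$. This is $c^t$ times the probability that step $t$ of the walk from $u$ crosses $e$.

**Definition 3 (Hardness).** *For $\sigma>0$, let $\Phi(\sigma)=1+F(\sigma)+B(\sigma)$, where*

$$F(\sigma)=\sum_{t\ge1}\sum_{e\in E}\min\Big\{1,\frac{\phi_t(e)}\sigma\Big\},\qquad B(\sigma)=\sum_{t\ge1}\ \sum_{x:f_t(x)\ge\sigma}\ \sum_{y\in O(x)}\min\Big\{1,\frac{f_t(x)}{\sigma\lambda(y)}\Big\}.$$

For plain lists, $B$ is just the total out-degree of the sets $\{f_t\ge\sigma\}$. Both terms are non-increasing in $\sigma$. For $\sigma\le1$, we have $F(\sigma)=O(1/\sigma)$ and $\Phi(\sigma)=O(1+m\log(2/\sigma))$. In the example of Section 1, $\Phi(\sigma)$ jumps from $O(1)$ to $\Theta(n)$ when $\sigma$ falls to $c/2$.

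## 3. TOP-K QUERIES

### 3.1 Algorithm Overview

Like SimTab, SimLevel has a prefiltering phase and an identification phase. The first phase approximately recovers all the level sets $\{f_t\ge\sigma\}$, from large $t$ down to $t=0$. By Lemma 1, a node with large $f_t$ either receives noticeable mass from $u$ or has an in-neighbor with almost equally large $f_{t+1}$. Each level set can therefore be reached from the previous one.

The difficulty is to avoid expanding nodes well below level $\sigma$, since $\Phi$ can jump. The usual backward push [10] expands a node when its residue exceeds a cutoff, and that cutoff must be well below $\sigma$ to keep the error small. We instead expand a node when an estimate of its whole delayed similarity is large. These estimates are cheap: once the later level sets have been pushed, every remaining residue at those times is $O(\sigma)$. A sample then has range $\tilde O(\sigma)$, compared with range $1$ for the rewards in [1].

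### 3.2 The Prefiltering Phase

For a level $\sigma\in(0,1]$ and an accuracy $\xi\in(0,1/2]$, let $L$ be the least positive integer with $c^L\le\xi\sigma/2$, and put

$$\Lambda=\ln\frac{32N^2L^2}{\delta},\qquad R=\Big\lceil\frac{3600L^3\Lambda}{(1-c)\xi^2}\Big\rceil .$$

All arrays are sparse and initially zero.

**Algorithm 1: Forward$(\sigma,\xi)$**

1. Set $\hat p_0(u)=1$.
2. For $t=0,\dots,L-1$ and each non-source $y$ with $\hat p_t(y)>0$, put $g=c\,\hat p_t(y)/|I(y)|$ and $q=\min\{1,Rg/\sigma\}$. Keep each slot of $I(y)$ independently with probability $q$. A kept slot naming $x$ adds $g/q$ to $\hat p_{t+1}(x)$.
3. For each $(t,x)$ with $\hat p_t(x)>0$, let $\hat d$ be the mean of $\lceil R\min\{1,\hat p_t(x)/\sigma\}\rceil$ fresh $d(x)$-coins. Set the *residue* $r_t(x)=\hat p_t(x)\hat d$.

**Algorithm 2: Prefiltering$(\sigma,\gamma)$**

1. Run Forward$(\sigma,\gamma/8)$. Initialize $C_t=\{x:\hat p_t(x)\ge\gamma\sigma/(8L)\}$.
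2. For $t=L,L-1,\dots,0$:
   - *Estimate.* For each $x\in C_t$, sample $R$ walks $Y_t=x,Y_{t+1},\dots,Y_L$. Let $\hat f_t(x)$ be the mean of $\sum_{j\ge t}r_j(Y_j)$, where terms after a walk dies are zero.
   - *Select.* Let $A_t=\{x\in C_t:\hat f_t(x)\ge(1-3\gamma/4)\sigma\}$.
   - *Push*, if $t\ge1$. For each $x\in A_t$, keep each slot $y$ of $O(x)$ independently with probability $q=\min\{1,R\hat f_t(x)/(\sigma\lambda(y))\}$. A kept slot adds $y$ to $C_{t-1}$ and adds $r_t(x)/(q|I(y)|)$ to $r_{t-1}(y)$. Then set $r_t(x)=0$.
3. Return $A_0\setminus\{u\}$.

With plain lists, a push keeps every slot. For $t>L$, put $A_t=\emptyset$.

**THEOREM 1.** *For both list orders, Prefiltering takes $\tilde O(\gamma^{-4}\Phi((1-\gamma)\sigma))$ expected time. With probability at least $1-\delta$, for all $t\ge0$,*

$$\{x:f_t(x)\ge\sigma\}\subseteq A_t\subseteq\{x:f_t(x)\ge(1-\gamma)\sigma\}.\tag{2}$$

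### 3.3 The Top-k Identification Phase

This phase treats the lists as plain. Given the sets $A_t$ and a candidate set $C$, the procedure Refine$(C,\xi)$ runs Forward$(\sigma,\xi)$ afresh. It then pushes from $A_L,\dots,A_1$, keeping every slot. Finally, it runs two computations in parallel and takes whichever finishes first. One is the Estimate step at $t=0$ for the nodes of $C$. The other pushes all remaining residues down to time $0$ and reads off $r_0$.

**LEMMA 2.** *Assume (2). With probability at least $1-\delta$, Refine returns estimates with $|\hat s(u,v)-s(u,v)|\le\xi(\sigma+s(u,v))$ for all $v\in C$. Its expected time is*

$$\tilde O\big(B((1-\gamma)\sigma)+\xi^{-2}(1+F(\sigma))+\min\{m,\xi^{-2}|C|\}\big).$$

Put $\mu_v=\min\{s(u,v),4\sigma\}$ and $\hat\mu_v=\min\{\hat s(u,v),4\sigma\}$. Lemma 2 gives $|\hat\mu_v-\mu_v|\le5\xi\sigma$. *Round $i$* calls Refine on the undecided candidates with $\xi=2^{-i}/5$, so its confidence radius is $\beta_i=2^{-i}\sigma$.

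**Algorithm 3: SimLevel-Top-k**

1. Run Prefiltering at levels $1,(1-\gamma),(1-\gamma)^2,\dots$ until it returns at least $k$ nodes or the level is at most $\varepsilon$. Run it once more at the next level $\sigma$, obtaining $C$. If $|C|\le k$, return $C$.
2. For $i=1,2,\dots$, run round $i$ with $k'$ places still open.
   - If $2\beta_i\le\varepsilon$, fill them with the $k'$ largest estimates and stop.
   - Otherwise accept each node whose estimate exceeds the $(k'+1)$-th largest by more than $2\beta_i$. Reject each node whose estimate is more than $2\beta_i$ below the $k'$-th largest.
   - Stop if no places remain. If the undecided nodes exactly fill the open places, accept them and stop.

Let $\bar s=\max\{s_k,\varepsilon\}$ and $\Delta_v=\max\{\varepsilon,\,s(u,v)-s_{k+1},\,s_k-s(u,v)\}$. As before, $H=\sum_v\Delta_v^{-2}$ and $\Delta=\min_v\Delta_v$.

**THEOREM 2.** *With plain lists, SimLevel-Top-k returns a valid answer with probability at least $1-\delta$, in expected time*

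$$\tilde O\big(\gamma^{-5}\Phi((1-3\gamma)\bar s)+\bar s/\Delta^2+\min\{m,\bar s^2H\}\big).$$

## 4. THRESHOLDING QUERIES

Here the level is known in advance.

**Algorithm 4: SimLevel-Thres**

1. Let $\sigma=\tau+\varepsilon$ and $C=$ Prefiltering$(\sigma,\gamma)$. If $\gamma\sigma<2\varepsilon$, return $C$.
2. Otherwise run rounds $i=1,2,\dots$. Decide $v$ as soon as $|\hat\mu_v-\tau|>\beta_i$ or $\beta_i<\varepsilon$, and report it if $\hat\mu_v\ge\tau$.

The gaps are now $\Delta_v=|s(u,v)-\tau|+\varepsilon$.

**THEOREM 3.** *SimLevel-Thres returns a valid answer with probability at least $1-\delta$. With plain lists, its expected time is*

$$\tilde O\big(\gamma^{-4}\Phi((1-\gamma)(\tau+\varepsilon))+\tau/\Delta^2+\min\{m,\tau^2H\}\big).$$

*If $\gamma(\tau+\varepsilon)<2\varepsilon$, the first term alone bounds the time, for both list orders.*

Take $\gamma=1/4$. Up to logarithms, this bound is never worse than the $\tilde O(m+\varepsilon^{-2})$ bound of ExactSim. On graphs with $m=\tilde O(n)$, it is never worse than $\tilde O(H)$. Each candidate costs $\tau^2/\Delta_v^2$, whereas an empirical Bernstein bound on a 0/1 reward of mean near $\tau$ gives $\tau/\Delta_v^2$. The latter price is paid only once, for a forward sample that all candidates share.

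## 5. LOWER BOUNDS AND INSTANCE OPTIMALITY

The next theorem applies to each graph separately.

**THEOREM 4.** *Let $\sigma_0=\tau+\varepsilon$ for a thresholding query and $\sigma_0=s_k+\varepsilon$ for a top-k query.*

*(a) For every graph, every query node and both list orders,*

$$\mathrm{OPT}=\tilde\Omega\big(\gamma\,\Phi((1+\gamma)\sigma_0)\big).$$

*For plain lists and simple $G$, this holds even against algorithms that are correct only on simple graphs.*

*(b) Suppose that a correct thresholding algorithm for plain lists knows $V$ and may probe or output any node. Its expected time on every instance is $\tilde\Omega(\gamma\min\{n,\Phi((1+\gamma)\sigma_0)\})$.*

Write $\mathrm{OPT}(\tau,\varepsilon)$ for the optimum of a thresholding query on a fixed $G$ and $u$. Our main result follows from Theorems 3 and 4.

**THEOREM 5 (Instance Optimality).** *Let $\varepsilon=\eta\tau$ with $\eta\in(0,1/2]$. The following hold for every $G$ and $u$ and for both list orders.*

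*(a) With $\gamma=\eta/6$, SimLevel-Thres takes expected time $\tilde O(\eta^{-5})\cdot\mathrm{OPT}(\tau,\varepsilon/2)$ at every threshold $\tau$.*

*(b) Let $\alpha\in(0,1)$ and $\gamma=\min\{\eta/6,\ \alpha/(K\log(N/\tau))\}$ for a large constant $K$. In every admissible interval $[\tau_0,2\tau_0]$, all thresholds except a fraction $\alpha$ in logarithmic measure have expected time $\tilde O(\min\{\eta,\alpha\}^{-5})\cdot\mathrm{OPT}(\tau,\varepsilon)$.*

*For plain lists, both statements also hold against the running time of algorithms that know $V$, with an extra factor $1+m/n$.*

The exceptions in (b) cannot be removed, and the theorem has no top-k counterpart.

**THEOREM 6.** *In each setting below, for every correct algorithm and all large $D$, there is a simple graph with $\Theta(D)$ nodes and edges on which the algorithm makes $\Omega(D)$ expected probes, while:*

*(a) $\mathrm{OPT}=O(\sqrt D)$, for thresholding with $\tau+\varepsilon=2c^2/3$ and either list order;*

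*(b) $\mathrm{OPT}=O(1)$, for top-1 queries with $\varepsilon<c/2$ and plain lists.*

## 6. RELATED WORK

### 6.1 Algorithms for SimRank Queries

TopSim [8] answers top-k queries by local search. ProbeSim [5], PRSim [6], SimPush [9] and ExactSim [7] estimate all similarities to $u$ with additive error. SimTab [1] introduced gap-dependent bounds and the two-phase design used here. We know of no earlier per-instance lower bound for either query in a graph access model.

### 6.2 Instance Optimality for PageRank

Instance optimality was formalized by Fagin, Lotem and Naor [11]. The closest results are those of Thorup and Wang [12] for PageRank and of Bertram et al. [13] for single-pair Personalized PageRank. Both use the volume of a level set, and [13] also uses a capped forward flow. These are close counterparts of $B$ and $F$. The lower bound of [12], like ours, modifies unread parts of the graph.

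Those papers estimate one number for a given target, and they may choose the level to balance two costs. Here the answer is an unknown set, and the query fixes the level, which must be tracked within a factor $1\pm\gamma$. The lower bound of [12] explicitly requires arbitrary list orders, whereas Theorem 4 also covers sorted lists. For the nearest set-valued problem, detecting PageRank contributors, Wang et al. [14] prove worst-case optimality.

### 6.3 Other Related Work

Several of our tools are borrowed. Backward push is from [10], and summing time-indexed residues along random walks is the bidirectional estimator of [15]. Randomized pushes on sorted lists appear in [6, 16], and pushes guided by Monte Carlo estimates appear in [17]. The absence of local maxima was used for random-walk proximity search in [18]. The accept/reject rounds are standard in bandit algorithms (see, e.g., [19]).

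## 7. CONCLUSIONS

At constant relative tolerance, the cost of a SimRank thresholding query is determined by the flow from the query node and the level sets of delayed similarity. One index-free algorithm attains this cost on every graph at most thresholds. No algorithm is instance-optimal at all thresholds, or for top-k queries.

Two questions remain. The ratio in Theorem 5 is polynomial in $1/\eta$, so for very small tolerances we have the gap-dependent bounds but no optimality claim. Also, the lower bounds for sorted lists and for known $V$ require the competing algorithm to be correct on graphs with parallel edges. We do not know the exact complexity in those settings when the graph is promised to be simple.

## 9. APPENDIX

### 9.1 Proofs for the Algorithms

**PROOF OF LEMMA 1.** In matrix form, (1) reads $S=cPSP^\top+\mathrm{diag}(d)$. Multiply on the left by the row vector $p_t$, and use $f_t=p_tS$ and $p_{t+1}=cp_tP$. □

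**LEMMA 3.** *Let $Z'$ be a nonnegative constant plus a sum of independent variables in $[0,b]$, and let $Z=\mathbb EZ'$. For $a>0$ and $\rho\in(0,1]$,*

$$\Pr\big[|Z'-Z|>\rho(a+Z)\big]\le2\exp\big(-\rho^2a/(3b)\big).$$

**PROOF.** The variance is at most $bZ$. Bernstein's inequality bounds the probability of a deviation $x$ by $2\exp(-x^2/(2bZ+2bx/3))$. For $x=\rho(a+Z)$, the denominator is at most $3b(a+Z)$. □

**PROOF OF THEOREM 1.** Here $\xi=\gamma/8$. Put $\rho=\xi/(20L)$, and call a step from $Z$ to $Z'$ *stable* if $|Z'-Z|\le\rho(\sigma+Z)$. Consider a step that, given the past, preserves the mean and has independent random terms of size at most $3L\sigma/((1-c)R)$. By Lemma 3, it is stable except with probability $2e^{-\Lambda}$.

*Accuracy.* Fix $t\le L$ and $x\in V$. By Lemma 1,

$$Z=\sum_{j=t}^L\sum_wP^{j-t}(x,w)\,p_j(w)\,d(w)$$

lies in $[f_t(x)-\xi\sigma/2,\ f_t(x)]$. We transform $Z$ into $\hat f_t(x)$ in at most $2L+3$ steps.

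1. Replace $p$ by $\hat p$, revealing $\hat p_1,\dots,\hat p_L$ in turn and taking conditional expectations. A slot with $q<1$ contributes mass $0$ or $\sigma/R$. A unit of mass contributes at most $1/(1-c)$ to the conditional expectation. So Lemma 3 applies to each of these $L$ steps.

2. Replace $d$ by $\hat d$ wherever $\hat p_j(w)\ge\sigma$. Each such $\hat d$ averages $R$ coins of mean at least $1-c$. By the Chernoff bound, its relative error is at most $\rho$ except with probability $2e^{-\Lambda}$. If all these estimates succeed, the step is stable.

3. Replace the remaining values of $d$. Each coin contributes at most $\sigma/R$. The quantity is now
$$Z_t(x)=\sum_{j\ge t}\sum_wP^{j-t}(x,w)\,r_j(w).$$

4. Perform the pushes at times $L,\dots,t+1$, one step for each time. They preserve the mean of $Z_t(x)$ because $P^{j-t}=P^{j-1-t}P$. Since $r_j(w)\le\hat f_j(w)$ and $\lambda(y)\le|I(y)|$, a slot with $q<1$ contributes at most $\sigma/R$.

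5. If $x\in C_t$, sample the walks. The mean is $Z_t(x)$. Provided all residues at times after $t$ are at most $2\sigma$, the random part contributed by each walk is at most $2L\sigma/R$.

Each stable step multiplies $\sigma+Z$ by a factor in $[1-\rho,1+\rho]$. There are at most $5L$ steps, so the total factor lies in $[1-\xi/2,1+\xi/2]$. Therefore, when the loop reaches time $t$,

$$|Z_t(x)-f_t(x)|\le\xi(\sigma+f_t(x)),\tag{3}$$

and under the proviso in step 5 the same bound holds for $\hat f_t(x)$.

*Initial candidates.* Put $\zeta=\gamma/(4L)$. Apply the argument of step 1 to $\hat p_t(x)$ alone, using Lemma 3 with $a=\zeta\sigma$, $b=\sigma/R$ and accuracy $1/(4L)$. Each step fails with probability at most $2e^{-\Lambda}$. Otherwise $\zeta\sigma+\hat p_t(x)\ge\frac34(\zeta\sigma+p_t(x))$. Hence $p_t(x)\ge\zeta\sigma$ implies $\hat p_t(x)\ge\zeta\sigma/2$, and so $x\in C_t$.

*Induction.* Put $\sigma_t=(1-2\zeta t)\sigma\in[(1-\gamma/2)\sigma,\sigma]$. We show by downward induction that

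$$\{f_t\ge\sigma_t\}\subseteq A_t\subseteq\{f_t\ge(1-\gamma)\sigma\}.$$

Suppose this holds at all times $j>t$. A residue remaining at such a time belongs to a node $w$ with $f_j(w)<\sigma$. By (3), $r_j(w)\le Z_j(w)\le2\sigma$. The proviso therefore holds, and the estimates at time $t$ satisfy (3).

Since $\xi=\gamma/8$, a candidate with $f_t\ge(1-\gamma/2)\sigma$ is selected, and one with $f_t<(1-\gamma)\sigma$ is not. Moreover, $f_t/2\le\hat f_t\le2f_t$ on $A_t$.

It remains to show that $f_t(y)\ge\sigma_t$ implies $y\in C_t$. This is vacuous for $t=L$ and was shown above when $p_t(y)\ge\zeta\sigma$. In the remaining case, Lemma 1 gives

$$\sum_xP(y,x)f_{t+1}(x)>\sigma_t-\zeta\sigma=\sigma_{t+1}+\zeta\sigma.$$

Nodes outside $A_{t+1}$ contribute at most $\sigma_{t+1}$ in total, so those in $A_{t+1}$ contribute at least $\zeta\sigma$. Consider the slots naming $y$ in their out-lists. Either one of them is kept with probability $1$, or their probabilities sum to at least $R\zeta/2\ge\Lambda$. Thus $y\in C_t$ except with probability $e^{-\Lambda}$.

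We have used at most $7L$ events for each of at most $2LN$ pairs $(t,x)$. Each fails with probability at most $2e^{-\Lambda}$, given that no earlier event has failed. The total failure probability is at most $\delta/N$. For $t>L$, (2) holds because $f_t\le c^t<\sigma$.

*Time.* We have $\mathbb E\hat p_t=p_t$, and $z\mapsto\min\{1,z\}$ is concave and subadditive on $z\ge0$. Hence Forward keeps at most $RF(\sigma)$ slots in expectation, and it finds them by geometric skipping. Every nonzero $\hat p_t(x)$ is at least $\sigma/R$, so the expected number of coins is at most $2R(1+F(\sigma))$. By Markov's inequality, the expected number of initial candidates is at most $(8L/\gamma)(1+F(\sigma))$.

As long as no event has failed, the pushes keep at most $2R\,B((1-\gamma)\sigma)$ slots in expectation. Along a sorted list the probabilities are non-increasing, so the kept slots can be found in expected time $O(\log N+\sum q)$ as in [20]. Split the positions into dyadic ranges, skip geometrically using the first probability of each range, and correct by rejection.

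Each candidate costs $O(RL)$, and $R=\tilde O(\gamma^{-2})$. This gives the stated bound. After a failure the backward loop costs at most $\tilde O(RN)$, which adds $\tilde O(R)$ in expectation. □

**PROOF OF LEMMA 2.** Repeat the accuracy argument with the given $\xi$. The pushes are now deterministic and preserve $Z_t(x)$ exactly. By (2), every node outside $A_j$ has $f_j<\sigma$, so (3) bounds its residue by $2\sigma$. Thus step 5 applies at $t=0$. The second computation returns $Z_0(v)$ itself, which satisfies (3).

Forward costs $\tilde O(\xi^{-2}(1+F(\sigma)))$, and the pushes from the sets $A_t$ read at most $B((1-\gamma)\sigma)$ slots. The two final computations cost $\tilde O(\xi^{-2}|C|)$ and $\tilde O(m+1)$, respectively. □

In the next two proofs, every call uses failure probability $\delta(\gamma\varepsilon/N)^K$ for a large constant $K$. Failed executions then contribute negligibly to the expected time, and we may assume that all calls succeed.

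**PROOF OF THEOREM 2.** The first loop stops no later than the first level at most $\bar s$. If it stops at $\sigma'$ with at least $k$ nodes, then $s_k\ge(1-\gamma)\sigma'$. Hence the final level satisfies

$$(1-\gamma)^2\bar s\le\sigma\le\bar s.$$

There are $\tilde O(1/\gamma)$ calls, which gives the first term of the bound.

Nodes outside $C$ have similarity below $\sigma$. If $\sigma\le\varepsilon$, omitting them is always valid. Otherwise $\sigma\le s_k$, and $C$ contains every node of similarity at least $s_k$. This settles the case $|C|\le k$.

Suppose $|C|>k$, and let $\mu_{(j)}$ be the $j$-th largest value of $\mu$ on $C$. Estimation moves each order statistic by at most $\beta_i$. By induction, accepted nodes have $\mu>\mu_{(k+1)}$ and rejected nodes have $\mu<\mu_{(k)}$. While the rounds continue, these two values remain the $(k'+1)$-th and $k'$-th largest among the undecided nodes.

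If the last round has $2\beta_i\le\varepsilon$, the nodes it selects have $\mu\ge\mu_{(k)}-\varepsilon$. Those it omits have $\mu\le\mu_{(k+1)}+\varepsilon$ and exceed no node it selects by more than $\varepsilon$. Any other termination gives an exact top-k set for $\mu$. In all cases, $\mu_v\le\mu_w+\varepsilon$ for every $w\in W$ and $v\in C\setminus W$.

Such a $v$ has $\mu_v\le2\bar s<4\sigma$, so its value was not clipped. If $\sigma>\varepsilon$, each node outside $C$ has similarity below $s_k=\mu_{(k)}\le\mu_w+\varepsilon$. The answer is therefore valid.

If $\sigma\le\varepsilon$, there is only one round. Otherwise, $v$ is decided once $4\beta_i<\min\{\Delta_v,\sigma\}$. So it takes part in round $i$ only if $4^i=O(1+\sigma^2/\Delta_v^2)$. Sum Lemma 2 over the rounds, using $1+F(\sigma)=O(1/\sigma)$ and the fact that $|C|$ is at most the prefiltering time. □

**PROOF OF THEOREM 3.** By (2), $C$ contains every node that must be reported. If $\gamma\sigma<2\varepsilon$, all its members have similarity at least $(1-\gamma)\sigma>\tau-\varepsilon$, so $C$ is valid.

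Otherwise, the decisions are valid because $|\hat\mu_v-\mu_v|\le\beta_i$. Clipped nodes are decided in round $1$. Any other node survives round $i$ only if $\varepsilon\le\beta_i$ and $|s(u,v)-\tau|\le2\beta_i$, which gives $\Delta_v\le3\beta_i$. Sum Lemma 2 as before. □

### 9.2 Proofs for the Lower Bounds

**PROOF OF THEOREM 4.** Put $\sigma=(1+\gamma)\sigma_0$, and let $L$ be the least positive integer with $c^L\le\gamma\sigma_0/100$. Write $U_t=\{f_t\ge\sigma\}$, and let $F_t$ and $B_t$ be the time-$t$ terms of $F(\sigma)$ and $B(\sigma)$.

For each $1\le t\le L$ we build three families of modified graphs. Each family has two properties.

- **(P1)** Every probe at a node of $G$ distinguishes $G$ from at most one graph of the family.
- **(P2)** Each graph has a new node $v^*$ whose similarity to $u$ is at least $(1+\gamma/2)\sigma_0$, counting only meetings by time $L+1$.

We write $s'$ for SimRank in a modified graph. No modification changes the in-degree of an old node, and new out-lists are sorted when required.

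*Family 1: adding an out-neighbor.* For each $x\in U_t$, hang a new path of length $t$ from $x$, ending at $v^*$. Its first node has in-degree one and goes at the front of $O(x)$. Only probes of $O(x)$ change, and $s'(u,v^*)=f_t(x)$. Meetings after time $L$ contribute at most $c^L$, so (P2) holds. The family has $|U_t|$ graphs.

*Family 2: replacing out-neighbors.* For each $x\in U_t$, split $O(x)$ greedily into consecutive blocks. A block whose first node has $\lambda$-value $\lambda_0$ gets length

$$\ell=\lceil\sigma\lambda_0/f_t(x)\rceil\le\lambda_0.$$

Since $\lambda$ is non-decreasing along the list, each block contributes at most $2$ to $B_t$. At most one block per list is incomplete. So there are at least $B_t/2-|U_t|$ complete blocks.

For a complete block, let all its $\ell$ slots name a new node $y^*$. Pad $I(y^*)$ to length $\lambda_0$ with edges from a new source. The list $O(x)$ remains sorted if it was sorted. For each displaced edge $x\to y$, let its slot in $I(y)$ name a private new source. Hang a path of length $t-1$ from $y^*$, ending at $v^*$. Among old nodes, only the slots of the displaced edges change, which gives (P1).

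The walk from $v^*$ is at $x$ at time $t$ with probability $\ell/\lambda_0\ge\sigma/f_t(x)$. However, the displaced edges may have contributed to $f_t(x)=\mathbb E[c^T]$. Define the *loss* of a block as the part of this expectation in which $T\le L$ and one of the two walks crosses the block by time $T$.

Such a pair of walks crosses at most $2L$ edges. The losses of the blocks of $x$ therefore sum to at most $2Lf_t(x)$. Discard the blocks with loss above $\gamma f_t(x)/4$; there are at most $8L/\gamma$ of them for each $x$. For every other block, meetings by time $L$ give $v^*$ similarity at least

$$\frac{\sigma}{f_t(x)}\Big(\big(1-\tfrac\gamma4\big)f_t(x)-c^L\Big)\ge\big(1-\tfrac\gamma4\big)\sigma-c^L\ge\big(1+\tfrac\gamma2\big)\sigma_0 .$$

The family has at least $B_t/2-(1+8L/\gamma)|U_t|$ graphs.

*Family 3: diverting the walk from $u$.* Form disjoint groups of edges, each of total $\phi_t$-weight at least $4L\sigma/c$. An edge that reaches this weight forms a group alone, and the others are grouped greedily. This gives at least $cF_t/(8L)-1$ groups.

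For a group, add a new source $z$ and a path $z\to v_1\to\dots\to v_{L+1}$. For each edge $e=(x\to y)$ of the group, make two changes.

- Its slot in $I(y)$ names a new node $x_e$ whose only in-neighbor is $z$.
- Its slot in $O(x)$ names a new node $y'$, one for each $y$. For sorted lists, pad $I(y')$ to length $|I(y)|$ from another new source.

Again only the slots of these edges change, which gives (P1).

Let $X'$ be the walk from $u$ in the new graph. Then $s'(u,v_j)=c^j\Pr[X'_j=z]$. The walk reaches $z$ one step after its first crossing of the group. A walk in $G$ that crosses at step $t$ has first crossed by then, so $\sum_{j=2}^{t+1}s'(u,v_j)\ge4L\sigma$. Hence $M=\max_js'(u,v_j)\ge4\sigma$. Take $v^*$ to attain this maximum.

For plain lists, none of the three constructions creates a loop or a parallel edge.

*Size of the families.* Let $J$ be the size of the largest family. The three counts give $B_t=O(LJ/\gamma)$ and $F_t=O(L(J+1))$. Times after $L$ contribute $O(1)$ to $F$ and nothing to $B$. Thus

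$$\Phi(\sigma)=O\big(L^2(J+1)/\gamma\big).\tag{4}$$

*An answer valid for $G$ is valid for at most $2L$ graphs of a family.* The answer omits $v^*$. This already makes it invalid for a thresholding query, and for a top-k query with $|W|<k$. If $|W|=k$, choose $w\in W$ with $s(u,w)\le s_k$.

In Families 1 and 2 we have $s'(u,w)\le s(u,w)$. Indeed, walks from old nodes can reach no new nodes other than the private sources, and two walks entering the same private source have already met. So $s'(u,v^*)>s'(u,w)+\varepsilon$, and the answer is invalid.

In Family 3, the only new place for a first meeting is $z$. Let $\chi$ be the probability that a walk from $w$ in $G$ crosses the group within $L$ steps. Then

$$s'(u,w)\le s_k+M\chi+c^L.$$

The values of $\chi$ over all groups sum to at most $L$, so at most $2L$ groups have $\chi>1/2$. For every other group, $s'(u,w)+\varepsilon\le\sigma_0+M/2+c^L<M$, and the answer is invalid.

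*Part (a).* Run a correct algorithm on $G$, and let $Q$ be its number of probes. For the $j$-th graph of the largest family, let $\mathcal E_j$ be the event that no probe distinguishes it from $G$ and the answer is invalid for it. Correctness on that graph gives $\Pr[\mathcal E_j]\le1/3$.

With probability at least $2/3$ the answer is valid for $G$, and then at least $J-2L-Q$ of these events occur. For $J\ge2L$, it follows that

$$\tfrac23(J-2L)-\mathbb EQ\le J/3.$$

Hence $J\le3\,\mathbb EQ+4L$ in every case, and (4) proves (a).

*Part (b).* We make room for the new nodes inside $V$. We may assume $n\ge KL^2/\gamma$ for a large constant $K$, since otherwise the bound is trivial. In Family 3, merge all nodes $x_e$ into one and all nodes $y'$ into one. Properties (P1) and (P2) are preserved, and each modified graph now has $h\le L+4$ new nodes.

Fix one modified graph. Choose $h$ disjoint ordered pairs of nodes uniformly from $V\setminus\{u\}$. Move all edges of the first node of each pair to the second, and give the $h$ freed names to the new nodes. The resulting graph has node set $V$.

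A pair of walks counted in (P2) keeps its probability and meeting time unless it visits a chosen old node. This has probability $O(L^2/n)$. By Markov's inequality, with probability at least $11/12$ at most a fraction $\gamma/4$ of the value in (P2) is lost. In that case $v^*$ must still be reported.

Now let $Q$ count probes plus output size on $G$. The run mentions at most $2Q$ nodes. It mentions a chosen node with probability at most $4h\,\mathbb EQ/(n-1)$, which is at most $1/12$ unless $\mathbb EQ=\Omega(n/L)$.

If the run mentions no chosen node and makes no distinguishing probe, it behaves identically on the new graph and omits $v^*$. Correctness thus forces a distinguishing probe with probability at least $1-\frac13-\frac16=\frac12$. Summing over the largest family gives $\mathbb EQ\ge J/2$, and (4) proves (b). □

**PROOF OF THEOREM 5.** In both parts $\gamma(\tau+\varepsilon)<2\varepsilon$, so only Prefiltering runs.

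For (a), $\gamma=\eta/6$ gives $(1-\gamma)(1+\eta)\ge(1+\gamma)(1+\eta/2)$. Combine Theorems 1 and 4 with the monotonicity of $\Phi$.

For (b), let $\psi(a)=\ln\Phi((1+\eta)e^a)$, which is nonnegative and non-increasing. Let $a_0=\ln\tau_0$, and let $g$ be the largest value of $\gamma$ used in the interval. Then

$$\int_{a_0}^{a_0+\ln2}\big(\psi(a-2g)-\psi(a+g)\big)\,da\le3g\,\psi(a_0-2g)=O\big(g\log(N/\tau_0)\big).$$

For large $K$, the right side is at most $\alpha\ln2$. The integrand is nonnegative, so it is at most $1$ outside a fraction $\alpha$ of the interval. Since $1-\gamma\ge e^{-2g}$ and $1+\gamma\le e^g$, every remaining threshold satisfies

$$\Phi((1-\gamma)(\tau+\varepsilon))\le e\,\Phi((1+\gamma)(\tau+\varepsilon)).$$

Apply Theorems 1 and 4 again. The final assertion follows from Theorem 4(b) and $\Phi=\tilde O(m+1)$. □

**PROOF OF THEOREM 6.** *(a)* For $\omega\in\{0,1\}^D$, let $G_\omega$ have sources $x_0,x_1$ and

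$$I(u)=\{a_1,\dots,a_D\},\qquad I(a_i)=\{x_{\omega_i}\},\qquad I(b_i)=\{x_{1-\omega_i}\}.$$

Slot $i$ of each list $O(x_0)$ and $O(x_1)$ names $a_i$ or $b_i$ as appropriate. Every probe depends on at most one bit. Let $\bar\omega$ be the mean of the bits, and call $\omega$ *low* if $1/2\le\bar\omega\le2/3-5/\sqrt D$.

For a fixed low $\omega$, consider the following algorithm. It checks that $|I(u)|=D$. For $O(\sqrt D)$ random indices $i$, it checks that slot $i$ names $a_i$, that $I(a_i)=\{x_{\omega_i}\}$, and that $x_{\omega_i}$ is a source. If all checks pass, it returns the empty set. Otherwise it reads the whole component of $u$ and answers exactly.

If more than a fraction $c^2/\sqrt D$ of the indices would fail, this is detected with probability at least $2/3$. Otherwise every $v\ne u$ satisfies

$$s(u,v)\le\frac{c^2}{\sqrt D}+\frac1D+c^2\bar\omega<\frac{2c^2}3$$

for large $D$. The three terms cover failing indices, meetings at time $1$, and meetings at time $2$. The algorithm is therefore correct on all graphs, and $\mathrm{OPT}=O(\sqrt D)$ on $G_\omega$.

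Now suppose that one correct algorithm makes at most $\kappa D/100$ expected probes on every low $G_\omega$, for a small constant $\kappa$. Let $\mathcal D_\pm$ draw the bits independently with mean $2/3\pm10/\sqrt D$. By Chebyshev's inequality, $\omega$ is low with probability at least $0.99$ under $\mathcal D_-$. So the algorithm halts within $\kappa D$ probes with probability at least $0.98$ under $\mathcal D_-$.

Each revealed bit contributes $O(1/D)$ to the relative entropy between the two transcript distributions. By Pinsker's inequality, for small $\kappa$ the same event has probability at least $0.97$ under $\mathcal D_+$.

Under $\mathcal D_+$, choose a uniform index $i$ and hang a new node $v$ from whichever of $a_i,b_i$ has in-neighbor $x_1$. With probability at least $0.97-\kappa$, the algorithm halts without seeing $v$. But $s(u,v)\ge c^2\bar\omega\ge2c^2/3$ with probability at least $0.99$. This contradicts correctness.

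*(b)* Let $I(u)=\{x\}$, where $x$ is a source with further out-neighbors $y_1,\dots,y_D$. Give every $y_i$ except one, $y_{i^*}$, a private source as a second in-neighbor. Then $s(u,y_{i^*})=c$, and every other similarity is at most $c/2$. So $\{y_{i^*}\}$ is the only valid answer.

Each probe tests at most one possible value of $i^*$. Every correct algorithm therefore needs $\Omega(D)$ expected probes for some $i^*$.

An algorithm designed for that $i^*$ checks in $O(1)$ probes that $I(u)=I(y_{i^*})=\{x\}$, and answers by reading the whole component if the check fails. It is correct because no two distinct nodes have similarity above $c$. □
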